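# One Conditional Generator Attains the Minimax Rate of Each Downstream Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional generator is fitted once and then used to compute moments, quantiles, prediction intervals and densities. Existing guarantees for neural generators require the whole conditional law to be simple, and they lose in the exponent for most of these quantities. We construct a single generator whose plug-in estimates each attain the minimax rate set by the hierarchical composition structure of their own target. The rates are adaptive, have no logarithmic factors, and hold however complex the rest of the law is. They follow from an oracle inequality, with leading constant one, that holds simultaneously for arbitrary convex functionals of the conditional law. Convexity cannot be dropped. We also determine how many tasks one generator can serve. For $K$ moment tasks with dimension-adjusted smoothness $\gamma$ in $p$ covariates, the worst-case minimax risk has exact order $n^{-2\gamma/(2\gamma+1)}+\min\{(\log K)/n,\ n^{-2b/(2b+p)}\}$, where $b$ is the smoothness capped at two.

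## 1 Introduction

Regression by deep networks adapts to hidden structure. If the regression function is a composition of smooth functions of few variables, the squared error is, up to logarithms,
$$r_n(\gamma)=n^{-2\gamma/(2\gamma+1)},$$
where $\gamma$ is the smallest ratio of smoothness to number of arguments in the composition (Schmidt-Hieber, 2020; Kohler and Langer, 2021). No such structure is needed in the rest of the conditional law.

Generative distributional regression aims to answer many questions with one fit. It learns a map $\hat g$ such that $\hat g(x,U)$ imitates $Y$ given $X=x$, and reads every quantity of interest off the fitted law (Shen and Meinshausen, 2025). Chai, Fan and Gu (2026) analyze this approach for networks trained with the energy loss. If the entire conditional quantile function is a composition with ratio $\gamma$, they bound the squared error of the conditional CDF by $\delta\approx r_n(\gamma)$. They deduce squared errors of order $\delta$ for moments, $\delta^{2/3}$ for quantiles and interval coverage, and other fractional powers of $\delta$ for densities and scores.

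This leaves open whether one generator can replace the methods built for the separate tasks. The fractional powers are one obstacle. A larger one is that every task inherits the complexity of the whole law. If the mean is additive while the skewness depends roughly on all covariates, least squares converges quickly, but a bound that passes through the CDF does not. Fitting each task separately does not settle the matter either. The fitted moments, quantiles and intervals need not belong to any one distribution, and their accuracies are unknown, so it is unclear which should give way.

We show that one generator suffices, and we find the point at which it stops sufficing.

- We prove an oracle inequality that holds at once for any finite list of convex functionals of the conditional law (Theorem 1). In particular, $K$ arbitrary fitted regressions can be merged into one generator that matches each of them with leading constant one. Convexity is necessary (Proposition 1).
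- One generator estimates moments, quantiles, shortest prediction intervals, densities and optimal decisions at the rates $r_n(\gamma)$, with a separate unknown $\gamma$ for each target (Theorem 2).
- We determine the exact minimax cost of serving $K$ tasks (Theorem 3). There is no cost up to $K=\exp(n^{1/(2\gamma+1)})$. Beyond that, the worst-case risk of the best generator grows like $(\log K)/n$ until it reaches the rate of local resampling.

Our estimator is an aggregation procedure. We make no claim that the energy-loss minimizer has these properties.

### 1.1 Related Works

**Rates for conditional generators.** Huang, Xu and Zhu (2026), Chen, Guo and Shen (2026) and Tan, Li and Xue (2026) extend the analysis of energy-loss networks. Schmidt-Hieber and Zamolodtchikov (2024) and Kunkel, Trabs and Gneiting (2026) give minimax rates in distributional metrics. All of these impose structure on the whole conditional law. Ohn (2026) attains conditional coverage at a regression rate with a procedure designed for that task. The question of which functionals one estimator can serve goes back to Bickel and Ritov (2003).

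**Forecasting with incomplete models.** The closest earlier work is that of Appel and Kosoy (2025), which builds on Kosoy (2017). Given finitely many convex sets of conditional laws, their online estimator approaches, in Hellinger distance, each set that contains the truth. Algorithm 1 adapts their Hellinger barycenter, their square-root bets and their uniform component. The final averaging is as in Yang and Barron (1999). Theorem 1 replaces correct set constraints by arbitrary convex penalties and gives a sharp bound when none of them is correct. The other new steps are the encoding of the downstream tasks as such penalties and the matching lower bounds.

**One predictor for many losses.** Chernov and Vovk (2009) compete with experts that are each judged by their own mixable loss. Omniprediction (Gopalan et al., 2022) has a similar goal. For continuous outcomes, Farina and Perdomo (2026) and Kim et al. (2026) obtain errors of order $n^{-1/2}$ on adversarial sequences. Liu, Luo and Ratliff (2026) obtain faster rates for mixable losses. Our setting is i.i.d., and our tasks need not minimize a loss. The shortest prediction interval, for example, does not (Brehmer and Gneiting, 2021).

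**Positivity.** A positive operator that nearly reproduces linear and quadratic functions must be local (Korovkin, 1953). Hong, Huang and Li (2026) use these test functions in a lower bound comparing generative and predictive decision rules. We use them in a bound that holds for every estimator and is sharp in the number of tasks.

### 1.2 Organization and Notations

Section 2 gives the setup, Section 3 the estimator and Section 4 the results. The main proofs are in the appendices.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. For a probability measure $R$, let $Rw=\int w\,dR$. The Hellinger distance is defined by $H^2(R,S)=\int(\sqrt{dR}-\sqrt{dS})^2$. Its square is jointly convex, and
$$|Rw-Sw|\le \mathrm{TV}(R,S)\le H(R,S)\qquad\text{if }0\le w\le1.$$
The norm $\|\cdot\|_2$ is that of $L_2(\mu)$, where $\mu$ is the law of $X$. Throughout, $n\ge2$.

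## 2 Setup

### 2.1 Generators and Plug-in Estimates

We observe i.i.d. copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)\in\mathcal X\times\mathcal Y$, where both spaces are standard Borel. Let $P^\star(x)$ be the law of $Y$ given $X=x$. Every Markov kernel $\hat P(x)$ is the law of $\hat g(x,U)$ for some measurable $\hat g$ and uniform $U$, so we identify generators with kernels.

All estimates below are functionals of one kernel $\hat P$. For instance, $m_w^\star(x)=P^\star(x)w$ is estimated by $\hat m_w(x)=\hat P(x)w$. We evaluate these functionals exactly and omit Monte Carlo error.

### 2.2 Hierarchical Composition Models

A function on a cube is *$(\beta,C)$-smooth* if its partial derivatives of orders $0,\dots,r$ are bounded by $C$, where $r=\lceil\beta\rceil-1$, and those of order $r$ are $(\beta-r)$-Hölder with constant $C$.

**Definition 1.** Fix a positive integer $C$ and a finite set $\mathcal P\subset[1,\infty)\times\mathbb N$. Let $\mathcal H(p,0,\mathcal P)$ consist of the coordinate functions on $[0,1]^p$. For $l\ge1$, let $\mathcal H(p,l,\mathcal P)$ consist of all functions $g(f_1,\dots,f_d)$ such that $(\beta,d)\in\mathcal P$, $g$ is $(\beta,C)$-smooth on $[-C,C]^d$, and $f_j\in\mathcal H(p,l-1,\mathcal P)$. The *index* of the class is $\gamma=\min_{(\beta,d)\in\mathcal P}\beta/d$. A function *has index $\gamma$* if it lies in a class of index $\gamma$.

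The $(\beta,C)$-smooth functions of $d$ variables have sup-norm $\epsilon$-entropy $O(\epsilon^{-d/\beta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). A composition has boundedly many components, all Lipschitz. Hence the sup-norm packing numbers of a class of index $\gamma$ satisfy
$$\log\mathcal N(\epsilon)\lesssim\epsilon^{-1/\gamma},\qquad 0<\epsilon\le1.\tag{2.1}$$

## 3 Method

### 3.1 Convex Claims

Fix a measurable partition $B_1,\dots,B_J$ of $\mathcal Y$ and a probability measure $\nu_j$ on each cell. We identify a vector $R$ in the probability simplex $\mathcal S\subset\mathbb R^J$ with the measure $\sum_jR_j\nu_j$. Let $\bar P(x)\in\mathcal S$ be the vector of cell probabilities of $P^\star(x)$. Our oracle inequality does not depend on $J$, so the partition can be as fine as we wish.

A *claim* is a bounded function $\phi:\mathcal X\times\mathcal S\to\mathbb R$ that is measurable in $x$, and continuous and convex in $R$. It measures how far $R$ is from a partial description of the conditional law. For example, $\phi(x,R)=(Rw-f(x))^2$ claims that $m_w^\star=f$ and says nothing else. Claims may be false, and they may contradict each other.

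### 3.2 Merging the Claims into One Generator

Each claim proposes a distribution that fits it while staying close to a common distribution $P$. The proposals are then reweighted according to the data.

**Algorithm 1.** The input is a list of claims $\phi_1,\dots,\phi_K$ and positive weights $\pi_0,\dots,\pi_K$ that sum to one. Set $\pi^1=\pi$, and let $R_0=R_0^i(x)$ be the uniform vector in $\mathcal S$. For $i=1,\dots,n$:

1. For each $x$, let $(P^i(x),R^i_1(x),\dots,R^i_K(x))$ minimize
$$\sum_{k=1}^K\pi^i_k\,\phi_k(x,R_k)+\sum_{k=0}^K\pi^i_k\,H^2(R_k,P)\quad\text{over }P,R_1,\dots,R_K\in\mathcal S.\tag{3.1}$$
2. Let $B_{j_i}$ be the cell containing $Y_i$, and set $\pi_k^{i+1}\propto\pi_k^i\sqrt{R_k^i(X_i)_{j_i}}$ for $k=0,\dots,K$.

The output is $\hat P(x)=n^{-1}\sum_{i=1}^nP^i(x)$.

Problem (3.1) is a convex program in $(K+1)J$ variables, which we assume is solved exactly. Training solves it once per observation, at $x=X_i$. To sample at a new $x$, draw $i$ uniformly, solve (3.1) once, and draw from $P^i(x)$.

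## 4 Theoretical Analysis

### 4.1 Main Non-Asymptotic Result

For each $k$, let $V_k$ be a positive semidefinite quadratic form on $\mathbb R^J$ such that $\phi_k(x,\cdot)-V_k$ is convex for all $x$. The choice $V_k=0$ is always allowed. Put
$$\hat R_k(x)=\frac1n\sum_{i=1}^nR^i_k(x),\qquad\delta_k=\frac{2\log(1/\pi_k)+t}{n}.$$

**Theorem 1.** For every law of $(X,Y)$ and every $t>0$, with probability at least $1-e^{-t}$, for all $k=1,\dots,K$,
$$\int\Big\{\phi_k(x,\hat R_k)+V_k(\hat R_k-\bar P)+\tfrac12H^2(\hat R_k,\hat P)\Big\}d\mu\le\int\phi_k(x,\bar P)\,d\mu+\delta_k,$$
where all kernels are evaluated at $x$.

Thus, up to a Hellinger perturbation, the generator satisfies each claim as well as the truth does. The remainder for a claim depends only on its own weight. A simple task therefore does not pay for the complexity of the others.

Call a function $\psi\ge0$ a *certificate* if $\psi^2$ is a claim and $|\psi(x,R)-\psi(x,S)|\le H(R,S)$. Write $\psi(\hat P)$ for the function $x\mapsto\psi(x,\hat P(x))$.

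**Corollary 1.** On the event of Theorem 1, whenever $\phi_k=\psi_k^2$ for a certificate $\psi_k$,
$$\|\psi_k(\hat P)\|_2^2\le3\|\psi_k(\bar P)\|_2^2+3\delta_k.$$

*Proof.* Combine $\psi_k(\hat P)\le\psi_k(\hat R_k)+H(\hat R_k,\hat P)$ with $(u+v)^2\le3(u^2+v^2/2)$. ∎

The next corollary applies to any fitted regressions, including trained neural networks.

**Corollary 2.** Let $w_1,\dots,w_K:\mathcal Y\to[0,1]$ be measurable. Let $\hat f_1,\dots,\hat f_K:\mathcal X\to[0,1]$ be computed from independent data. Algorithm 1, with $O(K\log n)$ claims, yields a generator such that, with probability at least $1-e^{-t}$, for all $k$,
$$\|\hat m_{w_k}-m^\star_{w_k}\|_2\le\|\hat f_k-m^\star_{w_k}\|_2+4\sqrt\delta,\qquad\delta=\frac{2\log(K\lceil2+\log_2n\rceil)+t}{n}.$$

**Remark 1.** For fixed $K$ the added term is nearly parametric. A vanishing fraction of the data is therefore enough to merge nonparametric fits without increasing even the constants in their errors.

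To state the converse, let $\mathcal Y=\{1,\dots,J\}$ and let $X$ be uniform on $[0,1]$. Call a finite set of continuous functions $\phi:\mathcal S\to\mathbb R$ *attainable* if one sequence of estimators satisfies, for each $\phi$ in the set,
$$\limsup_{n\to\infty}\ \sup_{P^\star}\ \mathbb E\int\{\phi(\hat P(x))-\phi(P^\star(x))\}\,dx\le0.$$

**Proposition 1.** Every finite set of continuous convex functions is attainable. If $\phi$ is continuous and not convex, there is a continuous convex $\phi_0$ such that $\{\phi,\phi_0\}$ is not attainable.

### 4.2 Adapting to the Structure of Each Downstream Task

Let $\mathcal X=[0,1]^p$ and $\mathcal Y=[0,1]$, with $\mu$ arbitrary. Write $F^\star(x,y)$, $Q^\star(x,\alpha)$ and $p^\star(y|x)$ for the conditional CDF, quantile function and density. In the following conditions, $L\ge1$ is an unknown integer and the inequalities hold for all $x$. Set
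$$\Lambda_-(u)=\min(Lu,u/L),\qquad\Lambda_+(u)=\max(Lu,u/L).$$

**Condition 1 (Quantiles at levels in $A$).** We have $p^\star\le L$, and $|F^\star(x,y)-\alpha|\ge|y-Q^\star(x,\alpha)|/L$ for all $\alpha\in A$ and $y\in[0,1]$.

**Condition 2 (Shortest interval of coverage $\alpha$).** We have $p^\star\le L$. The shortest interval has center $z^\star(x)$ and length $l^\star(x)$, and every interval $I$ with center $z\in[0,1]$ and length $l\in[0,1]$ satisfies
$$\Lambda_-(l-l^\star)-L(z-z^\star)^2\le P^\star(x)(I)-\alpha\le\Lambda_+(l-l^\star)-(z-z^\star)^2/L.\tag{4.1}$$

**Condition 3 (Optimal decision under a loss $\ell$).** There is $a^\star(x)\in[0,1]$ such that, for all $a\in[0,1]$,
$$(a-a^\star)^2/L\le\mathbb E[\ell(a,Y)-\ell(a^\star,Y)\mid X=x]\le L(a-a^\star)^2.$$

These conditions say that the target is well separated at each $x$. For example, (4.1) says that coverage responds linearly to the length and quadratically to a shift. None of them requires continuity in $x$.

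Fix any sequence of $1/2$-Hölder functions $w_j:[0,1]\to[0,1]$, such as $w_j(y)=y^j$. Fix also any sequence of losses $\ell_j$ on $[0,1]^2$ that are 1-Lipschitz in each argument. The losses need not be convex. Put $\mathcal E_n(\gamma)=r_n(\gamma)+t/n$.

**Theorem 2.** There is one estimator $\hat P$, depending only on the data and the two sequences, with the following property. For every law of $(X,Y)$ and every $t>0$, with probability at least $1-e^{-t}$, all of the statements below hold, each with its own $\gamma$.

**(a) Moments.** Let $w:[0,1]\to[0,1]$ be one of the $w_j$, or any function of index at least $\gamma$. If $m^\star_w$ has index $\gamma$, then
$$\|\hat m_w-m^\star_w\|_2^2\lesssim\mathcal E_n(\gamma).$$

**(b) Quantiles.** Let $A\subset(0,1)$ be a point or an interval for which Condition 1 holds. Suppose $Q^\star$ agrees on $\mathcal X\times A$ with a function of $(x,\alpha)$ of index $\gamma$. Then the quantiles $\hat Q$ of $\hat P$ satisfy
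$$\int\sup_{\alpha\in A}|\hat Q(x,\alpha)-Q^\star(x,\alpha)|^2d\mu\lesssim\mathcal E_n(\gamma).$$

**(c) Prediction intervals.** Suppose Condition 2 holds at some $\alpha\in(0,1)$, and $z^\star$ and $l^\star$ have index $\gamma$. Then a shortest interval $\hat I(x)$ of $\hat P(x)$-probability $\alpha$ satisfies
$$\int\Big[\{P^\star(x)(\hat I(x))-\alpha\}^2+\{|\hat I(x)|-l^\star(x)\}^2\Big]d\mu\lesssim\mathcal E_n(\gamma).$$

**(d) Density.** If $p^\star\ge1/L$ and $p^\star$ has index $\gamma$ as a function of $(x,y)$, then
$$\int H^2(\hat P(x),P^\star(x))\,d\mu\lesssim\mathcal E_n(\gamma).$$

**(e) Decisions.** Suppose Condition 3 holds for $\ell=\ell_j$, and $a^\star$ has index $\gamma$. Then a minimizer $\hat a(x)$ of $a\mapsto\hat P(x)\ell(a,\cdot)$ has excess risk $\lesssim\mathcal E_n(\gamma)$.

The constant in each statement depends only on $p$, on the classes and the $L$ in that statement, and on the listed function and its position $j$ where one is used.

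**Remark 2.** The rate $r_n(\gamma)$ is the minimax rate for a single target of index $\gamma$, when the hardest component has no more arguments than the target (Stone, 1982; Schmidt-Hieber, 2020; see also Appendix C.2). A method designed for just one of these tasks therefore cannot have a better rate.

**Remark 3.** The case $A=(0,1)$ of (b) has the assumptions and the loss of the quantile result of Chai, Fan and Gu (2026). It improves their $r_n(\gamma)^{2/3}$ to $r_n(\gamma)$. For a single level $\alpha$, only the function $Q^\star(\cdot,\alpha)$ needs structure.

**Remark 4.** Part (d) also covers the score. Suppose that $p^\star\le L$ and that $p^\star(\cdot|x)$ is $(m,L)$-smooth with $m>1$. Let $\hat p$ be the density of $\hat P$ and put $\tilde p=\min(\hat p,L)$. Then $|\tilde p-p^\star|\le2\sqrt L\,|\sqrt{\hat p}-\sqrt{p^\star}|$.

Convolve $\tilde p$ with a smooth kernel of order $\lceil m\rceil$ supported in $[-h,h]$. By Young's inequality and Taylor's theorem, the derivative of the result estimates $\partial_yp^\star$ on $[h,1-h]$ with integrated squared error $\lesssim h^{-2}\mathcal E_n(\gamma)+h^{2m-2}$. Divide by $\max(\tilde p,1/L)$ and optimize $h$. This estimates the score at rate $\mathcal E_n(\gamma)^{(m-1)/m}$, where $\gamma$ is the index of the density.

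### 4.3 The Exact Cost of Many Tasks

Part (a) restricts the function $w$, whereas direct regression works for any bounded $w$. We now show that a restriction is unavoidable and find its exact size.

Let $X$ be uniform on $[0,1]^p$. Let $\mathcal F=\mathcal H(p,l,\mathcal P)$ have index $\gamma$, with $l\ge1$ and $d\le p$ for all $(\beta,d)\in\mathcal P$. Let $\beta_{\min}$ be the least smoothness in $\mathcal P$, and put $b=\min(2,\beta_{\min})$. For a family $\mathcal W$ of measurable functions $\mathcal Y\to[-1,1]$, define
$$\mathcal R_n(\mathcal W)=\inf_{\hat P}\ \sup_{w\in\mathcal W}\ \sup_{P^\star:\ m^\star_w\in\mathcal F}\mathbb E\|\hat m_w-m^\star_w\|_2^2.$$
The infimum is over all generators, which may depend on $\mathcal W$ and $\mathcal F$. The supremum over tasks is outside the expectation. Separate regressions would therefore achieve $r_n(\gamma)$ for any number of tasks.

**Theorem 3.** (a) For $\mathcal Y=[0,1]$, uniformly in $n$ and $K\ge1$,
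$$\sup_{|\mathcal W|\le K}\mathcal R_n(\mathcal W)\asymp r_n(\gamma)+\min\Big\{\frac{\log K}{n},\ n^{-2b/(2b+p)}\Big\}.$$

(b) Let $\mathcal Y=[0,1]^q$ with $q\le p$, and let $\mathcal W$ consist of all $(s,1)$-smooth functions, with $s\ge2$. Then
$$\mathcal R_n(\mathcal W)\asymp r_n(\gamma)+n^{-2s/(2s+q)}.$$

**Remark 5.** Take $\gamma=b=2$, as in an additive model with twice differentiable components. One generator keeps the rate $n^{-4/5}$ for any $\exp(n^{1/5})$ tasks. With more tasks, the best guarantee deteriorates to $n^{-4/(4+p)}$, so the curse of dimensionality returns. This applies to every way of training a generator. Part (b) with $q=1$ shows that, for $\gamma>2$, the requirement in Theorem 2(a) that an unlisted $w$ have index at least $\gamma$ cannot be relaxed.

# Appendices

## A Proof of Theorem 1 and Its Consequences

### A.1 Proof of Theorem 1

**Step 1: the minimizer.** Fix $x$ and positive weights $\pi^i$. By compactness, (3.1) has a minimizer. Since $H^2(R,P)=2-2\langle\sqrt R,\sqrt P\rangle$, the Cauchy–Schwarz inequality shows that every minimizer satisfies
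$$\sum_{k=0}^K\pi^i_k\sqrt{R_k}=Z\sqrt P,\qquad Z=\Big|\sum_{k=0}^K\pi^i_k\sqrt{R_k}\Big|\le1,\tag{A.1}$$
where $|\cdot|$ is the Euclidean norm. The term $k=0$ makes every coordinate of $P$ positive.

Suppose some $R_k$ had a zero coordinate. Moving $R_k$ a small fraction $\epsilon$ of the way to $P$ would lower $H^2(R_k,P)$ by at least $c\sqrt\epsilon-O(\epsilon)$, with $c>0$. By convexity it would raise $\phi_k$ by at most $O(\epsilon)$. This contradicts optimality. So all coordinates of all $R_k$ are positive, and the weights remain positive.

The objective is jointly convex, and its term $k=0$ is strictly convex in $P$, so $P$ is unique. Given $P$, the objective is strictly convex in each $R_k$. The minimizer is thus unique, and it is measurable in $(x,\pi^i)$ by the measurable maximum theorem.

**Step 2: a pathwise bound.** Put $\Gamma_{ik}=\{P^i(X_i)_{j_i}/R^i_k(X_i)_{j_i}\}^{1/2}$. By (A.1), the normalizing constant in the weight update is at most $\{P^i(X_i)_{j_i}\}^{1/2}$. Hence $\pi_k^{i+1}\ge\pi_k^i/\Gamma_{ik}$. Since $\pi_k^{n+1}\le1$,
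$$\prod_{i=1}^n\Gamma_{ik}\ge\pi_k.\tag{A.2}$$

**Step 3: first-order optimality.** Fix $k\ge1$, and abbreviate $R=R_k^i(x)$, $P=P^i(x)$, $S=\bar P(x)$ and $\phi=\phi_k(x,\cdot)$. Convexity of $\phi-V_k$ gives
$$\phi(R+\epsilon(S-R))-\phi(R)\le\epsilon\{\phi(S)-\phi(R)-(1-\epsilon)V_k(R-S)\}.$$
The derivative of $H^2(R+\epsilon(S-R),P)$ at $\epsilon=0$ is
$$-\sum_j(S_j-R_j)\sqrt{P_j/R_j}=1-\tfrac12H^2(R,P)-\sum_jS_j\sqrt{P_j/R_j}.$$
As $R$ minimizes $\phi+H^2(\cdot,P)$, letting $\epsilon\downarrow0$ yields
$$\sum_jS_j\sqrt{P_j/R_j}\le1-\Big\{\phi(R)+V_k(R-S)+\tfrac12H^2(R,P)-\phi(S)\Big\}.\tag{A.3}$$

**Step 4: conclusion.** Let $A_{ik}$ be the $\mu$-integral of the expression in braces in (A.3). It depends only on the first $i-1$ observations. Given these, (A.3) bounds the conditional mean of $\Gamma_{ik}$ by $1-A_{ik}\le e^{-A_{ik}}$. Therefore $\mathbb E\prod_i\Gamma_{ik}e^{A_{ik}}\le1$, and (A.2) gives
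$$\mathbb E\exp\Big(\sum_{i=1}^nA_{ik}\Big)\le1/\pi_k.$$
By Markov's inequality, $n^{-1}\sum_iA_{ik}>\delta_k$ with probability at most $\pi_ke^{-t}$. Take a union bound over $k$. The expression in braces is jointly convex in $(R,P)$, so Jensen's inequality over $i$ completes the proof. ∎

### A.2 Proof of Corollary 2

Condition on the $\hat f_k$. Choose a finite partition such that every $w_k$ varies by at most $1/n$ on each cell. Use uniform weights and the claims
$$\lambda(Rw_k-\hat f_k(x))^2,\qquad k\le K,\quad\lambda\in\{2^{-j}:0\le j\le\lceil\log_2n\rceil\},$$
with quadratic forms $V(R)=\lambda(Rw_k)^2$.

Fix $k$, and write $w=w_k$, $\bar m=\bar Pw$ and $D=\|\hat f_k-\bar m\|_2\le1$. For each $\lambda$ and its kernel $\hat R$, Theorem 1 gives
$$\lambda\|\hat Rw-\bar m\|_2^2+\tfrac12\|\hat Rw-\hat m_w\|_2^2\le\lambda D^2+\delta.$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|\hat m_w-\bar m\|_2^2\le(\lambda^{-1}+2)(\lambda D^2+\delta)=D^2+2\lambda D^2+\delta/\lambda+2\delta.$$

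If $D\le\sqrt\delta$, take $\lambda=1$. Otherwise take $\lambda\in(\sqrt\delta/(2D),\sqrt\delta/D]$, which is possible because $\delta\ge1/n$. In both cases the right side is at most $(D+2\sqrt\delta)^2$. Replacing $\bar m$ by $m^\star_w$ in both norms costs at most $2/n\le2\sqrt\delta$. ∎

### A.3 Proof of Proposition 1

For a finite set of convex functions, apply Theorem 1 to the claims $n^{-1/2}\phi$, with uniform weights and $t=\log n$. With probability at least $1-1/n$,
$$\int H^2(\hat R,\hat P)\,dx=O(n^{-1/2}),\qquad\int\{\phi(\hat R)-\phi(P^\star)\}\,dx\le O(n^{-1/2}\log n).$$
Uniform continuity of $\phi$ now gives attainability.

If $\phi$ is continuous and not convex, there are $P_1,P_2$ with midpoint $P_0$ such that
$$\eta=\phi(P_0)-\{\phi(P_1)+\phi(P_2)\}/2>0.$$
Take $\phi_0=\mathrm{TV}(\cdot,P_0)$. An estimator that meets the requirement for $\phi_0$ satisfies $\mathbb E\int\phi(\hat P)\,dx\to\phi(P_0)$ when $P^\star\equiv P_0$.

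Now split $[0,1]$ into $n^3$ equal intervals, and set $P^\star$ equal to $P_1$ or $P_2$ on each by independent fair coins. Two covariates share an interval with probability at most $1/n$. Hence the law of the sample, averaged over the coins, is within $1/n$ in total variation of its law under $P_0$. The averaged value of $\mathbb E\int\{\phi(\hat P)-\phi(P^\star)\}\,dx$ thus tends to $\eta$, and the requirement for $\phi$ fails. ∎

## B Proof of Theorem 2

### B.1 A Dictionary for All Composition Models

**Lemma 1.** In each input dimension there is a countable set $\mathcal D$ of continuous functions, with code lengths $\Delta(f)$ satisfying $\sum_{f\in\mathcal D}e^{-\Delta(f)}\le1$, that has the following property. For each class of index $\gamma$, each $f^\star$ in it and each $\epsilon\in(0,1]$, some $f\in\mathcal D$ satisfies
$$\|f-f^\star\|_\infty\le\epsilon,\qquad\Delta(f)\lesssim\epsilon^{-1/\gamma}.$$
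The constant depends only on the class.

*Proof.* Let $\mathcal H_{j,\gamma}$ be the union of all classes of index at least $\gamma$ in which $l$, $C$ and all entries of $\mathcal P$ are at most $j$. Each $d$-variate component is then $(\max(1,\gamma d),C_j)$-smooth for a constant $C_j$. So $\mathcal H_{j,\gamma}$ satisfies (2.1), with a constant depending on $j$ and $\gamma$.

For positive integers $j,m,D$, take the union of those $\mathcal H_{j,\gamma}$ whose $2^{-m}$-packing number is at most $e^D$. These sets are nested in $\gamma$, so any finite subset of the union lies in one of them. The union therefore also has packing number at most $e^D$. Put a maximal packing of it into $\mathcal D$, with code length $D+2\log(8jmD)$.

The summability condition holds because $\sum_{k\ge1}(2k)^{-2}\le1$. For a given class and $\epsilon$, choose $j$ large enough, $2^{-m}\in[\epsilon/2,\epsilon]$, and $D$ a large enough multiple of $\epsilon^{-1/\gamma}$. ∎

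### B.2 The Estimator

Partition $[0,1]$ into $n$ equal intervals, with $\nu_j$ uniform. Section B.3 describes five types of certificates. Each certificate is specified by its type, at most two dictionary functions, and at most three nonnegative integers.

Give it a code length equal to a constant for the type, plus $\Delta(f)$ for each dictionary function $f$, plus $2\log(2k+2)$ for each integer $k$. Choose the constant so that $\sum e^{-\Delta}\le1/2$ over all certificates. Keep the finitely many with $\Delta\le n$. Run Algorithm 1 on their squares with weights $e^{-\Delta}$, and give the remaining weight to $\pi_0$.

We work on the single event of Theorem 1. Fix one of the statements, with its index $\gamma$, and put $\epsilon=r_n(\gamma)^{1/2}\ge n^{-1/2}$. We will use dictionary functions of accuracy $\epsilon$ and integers of size $O(n)$. The resulting code length is
$$O(\epsilon^{-1/\gamma}+\log n)=O(n\epsilon^2).$$
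This is at most $n$ once $n$ exceeds a constant. For smaller $n$ the statement is trivial, since the errors are bounded.

Suppose that a function $\psi^\star(x,R)$ is uniformly within $O(\epsilon)$ of such a certificate, and that $\psi^\star(\bar P)=O(\epsilon)$ uniformly in $x$. Corollary 1 then gives
$$\|\psi^\star(\hat P)\|_2^2\lesssim\mathcal E_n(\gamma).\tag{B.1}$$
It remains to find, for each task, such a $\psi^\star$ that controls the plug-in error.

### B.3 The Five Certificates

In (a), (b), (c) and (e), the function $\psi$ is a supremum of nonnegative convex functions of $R$ that are 1-Lipschitz in total variation. It is therefore a certificate. Dictionary functions are clipped to $[0,1]$ whenever their target takes values there.

**(a) Moments.** List the functions $|Rw-f(x)|$, with $f\in\mathcal D$ and $w$ either one of the $w_j$ or a dictionary function. Take $\psi^\star(x,R)=|Rw-m_w^\star(x)|$. Since $w$ is $1/2$-Hölder, $\psi^\star(\bar P)\lesssim n^{-1/2}$. Then (B.1) is the assertion.

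**(b) Quantiles.** Define
$$\psi_{f,A,L}(x,R)=\sup_{\alpha\in A,\ y\in[0,1]}\operatorname{dist}\Big(R([0,y])-\alpha,\ \big[\Lambda_-(y-f(x,\alpha)),\ \Lambda_+(y-f(x,\alpha))\big]\Big).$$
List these for $f\in\mathcal D$, integers $L\ge1$, and intervals $A\subset[0,1]$ whose endpoints are multiples of $1/n$.

Let $f^\star$ be the function of index $\gamma$ in the statement, and take $\psi^\star=\psi_{f^\star,A,L}$. Rounding the endpoints of $A$ changes $\psi^\star$ by $O(1/n)$, because $f^\star$ is Lipschitz. Replacing $f^\star$ by $f$ then changes it by at most $L\epsilon$. By Condition 1, all the distances vanish at $R=P^\star(x)$, so $\psi^\star(\bar P)\le L/n$. Thus (B.1) holds.

The CDF of $\hat P(x)$ is continuous, so it equals $\alpha$ at $y=\hat Q(x,\alpha)$. At this $y$ the distance is $|\hat Q(x,\alpha)-Q^\star(x,\alpha)|/L$. Hence
$$\sup_{\alpha\in A}|\hat Q(x,\alpha)-Q^\star(x,\alpha)|\le L\,\psi^\star(x,\hat P(x)).$$

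**(c) Prediction intervals.** Let $\psi^\star(x,R)$ be the supremum, over $z,l\in[0,1]$, of the distance from $R(I)-\alpha$ to the range allowed by (4.1). It is uniformly Lipschitz in $(z^\star(x),l^\star(x),\alpha)$. List its versions with integer $L$, with $z^\star$ and $l^\star$ replaced by dictionary functions, and with $\alpha$ a multiple of $1/n$. Condition 2 gives $\psi^\star(\bar P)\le2L/n$, so (B.1) holds.

Fix $x$, put $\eta=\psi^\star(x,\hat P(x))$, and let $\hat I$ have center $\hat z$ and length $\hat l$. If $l^\star+L\eta\le1$, the interval with center $z^\star$ and that length has $\hat P(x)$-probability at least $\alpha$. Hence $\hat l\le l^\star+L\eta$. This also holds when $l^\star+L\eta>1$, since $\hat l\le1$. Next,
$$0=\hat P(x)(\hat I)-\alpha\le\eta+\Lambda_+(\hat l-l^\star)-(\hat z-z^\star)^2/L.$$
It follows that $|\hat l-l^\star|\le L\eta$ and $(\hat z-z^\star)^2\le L(1+L^2)\eta$. Substituting these into (4.1) gives $|P^\star(x)(\hat I)-\alpha|\lesssim\eta$. Square and integrate.

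**(d) Density.** Let $p_R$ be the histogram density of $R$. List
$$\psi(x,R)=\big\|\sqrt{p_R}-\sqrt{\max(f(x,\cdot),1/L)}\big\|_{L_2[0,1]},\qquad f\in\mathcal D,\quad L\ge1.$$
Its square is a constant minus a positive combination of the $\sqrt{R_j}$, so it is convex. The function $\psi$ is 1-Lipschitz in $H$ by the triangle inequality.

Take $\psi^\star(x,R)=H(R,P^\star(x))$. It is within $\sqrt L\,\epsilon$ of a listed certificate. Also $\psi^\star(\bar P)\lesssim1/n$, because $p^\star$ is Lipschitz and bounded below. Then (B.1) is the assertion.

**(e) Decisions.** For $\ell=\ell_j$, $f\in\mathcal D$, an integer $L\ge1$ and a positive multiple $\rho$ of $1/n$, list
$$\psi(x,R)=\frac12\sup_{a\in[0,1]:\ |a-f(x)|\ge\rho}\left[\frac{|a-f(x)|}{3L}-\frac{R\{\ell(a,\cdot)-\ell(f(x),\cdot)\}}{|a-f(x)|}\right]_+,$$
where an empty supremum is zero. Let $\psi^\star$ be a listed certificate with $\|f-a^\star\|_\infty\le\epsilon$ and $3L\epsilon\le\rho\le3L\epsilon+1/n$.

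If $u=|a-f(x)|\ge\rho$, then $|a-a^\star(x)|\ge2u/3$, and Condition 3 gives
$$P^\star(x)\{\ell(a,\cdot)-\ell(f(x),\cdot)\}\ge\frac{4u^2}{9L}-L\epsilon^2\ge\frac{u^2}{3L}.$$
Replacing $P^\star$ by $\bar P$ changes the left side by at most $2/n$. So $\psi^\star(\bar P)\le1/(n\rho)\le\epsilon$, and (B.1) holds.

At $R=\hat P(x)$ and $a=\hat a(x)$, the numerator of the second fraction is nonpositive. Hence $|\hat a-f|\le\rho+6L\psi^\star(\hat P)$. The excess risk is at most $L\|\hat a-a^\star\|_2^2\lesssim\mathcal E_n(\gamma)$. ∎

## C Proof of Theorem 3

### C.1 Upper Bounds

Suppose $|\mathcal W|\le K$. Choose a finite partition such that every $w\in\mathcal W$ varies by at most $1/n$ on each cell. Use uniform weights and the certificates $|Rw-f(x)|/2$, where $w\in\mathcal W$ and $f$ ranges over an $r_n(\gamma)^{1/2}$-net of $\mathcal F$. By (2.1) and Corollary 1, integrated over $t$,
$$\mathcal R_n(\mathcal W)\lesssim r_n(\gamma)+(\log K)/n.$$
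For (b), use the same certificates with $w$ in an $\eta$-net of $\mathcal W$. The risk is $\lesssim r_n(\gamma)+\eta^2+\eta^{-q/s}/n$. Take $\eta=n^{-s/(2s+q)}$.

The remaining upper bound comes from local resampling. Put $h=n^{-1/(2b+p)}$ and $h_j=\min(h,x_j,1-x_j)$. Let $\hat P(x)$ be the empirical law of those $Y_i$ whose $X_i$ lies in the box $\prod_j[x_j-h_j,x_j+h_j]$. If there are none, let it be any fixed law.

By the chain rule, all functions in $\mathcal F$ are $(b,C')$-smooth for some $C'$. The box is symmetric about $x$, so the average of $m_w^\star$ over it is within $O(h^b)$ of $m^\star_w(x)$. The number $M$ of points in the box is binomial, so $\mathbb E[1/\max(M,1)]\le2/\mathbb EM$. The risk at $x$ is therefore
$$\lesssim h^{2b}+\min\Big\{1,\ \frac1{n\prod_jh_j}\Big\}.$$
Points within $1/n$ of the boundary have measure at most $2p/n$. Over the other points, the second term integrates to at most $n^{-1}(h^{-1}+2\log n)^p$. Hence $\mathcal R_n(\mathcal W)\lesssim n^{-2b/(2b+p)}$ for every $\mathcal W$.

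### C.2 The Lower Bound for One Task

We use a form of Assouad's argument. Fix a smooth $\xi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/8,7/8]$. For integers $N\ge1$ and $d\le p$, indices $v\in\{0,\dots,N-1\}^d$ and signs $\sigma_v$, define
$$\xi_i(u)=\xi(Nu-i),\qquad\xi_v(x)=\prod_{j\le d}\xi_{v_j}(x_j),\qquad f_\sigma=\sum_v\sigma_v\xi_v.$$
The $\xi_v$ have disjoint supports, and $f_\sigma$ is $(\beta,O(N^\beta))$-smooth for every $\beta$.

**Lemma 2.** Let $(P_\theta)_{|\theta|\le1/4}$ satisfy $H(P_\theta,P_{\theta'})\le C_0|\theta-\theta'|$. Let $\epsilon\le1/4$, draw $\sigma$ uniformly, and set $P^\star(x)=P_{\epsilon f_\sigma(x)}$. Given the sample, the $\sigma_v$ are independent. Their conditional variances $s_v^2$ satisfy
$$\mathbb E(1-s_v^2)\le2C_0\epsilon\sqrt{nN^{-d}}.$$

*Proof.* The likelihood factorizes over the disjoint supports, which gives independence. Next, $1-s_v^2\le|\mathbb E[\sigma_v\mid\text{sample}]|$. The mean of the right side is the total variation distance between the laws of the sample given $\sigma_v=1$ and given $\sigma_v=-1$. Flipping $\sigma_v$ moves the law of one observation by at most $4C_0^2\epsilon^2N^{-d}$ in $H^2$. Now use convexity of total variation and subadditivity of $H^2$ over products. ∎

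Take $(\beta,d)\in\mathcal P$ with $\beta/d=\gamma$, and set $N=\lceil n^{1/(2\beta+d)}\rceil$ and $\epsilon=cN^{-\beta}$. Coordinate projections are admissible components, so $\epsilon f_\sigma\in\mathcal F$ for small $c$. By Lemma 2, for small $c$ every estimator of $\epsilon f_\sigma$ has Bayes risk at least
$$\epsilon^2\sum_v\mathbb E s_v^2\,\|\xi_v\|_2^2\gtrsim r_n(\gamma).\tag{C.1}$$

We apply this below with $P_\theta=\mathrm{Bernoulli}(1/2+\theta)$. A location or scale family built from a $\cos^2$ bump density gives the same bound for a quantile or an interval length, since these are then affine in $\theta$.

### C.3 The Lower Bound for Many Tasks

We let the response contain a copy of some covariates and one noisy bit. A first group of tasks forces the generator to reproduce that copy accurately. A second group then forces it to estimate the bias of the bit separately in each small cell.

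**Construction.** Let $d\le p$, $N^d\le n$, $\mathcal Y=[0,1]^d$ and $\epsilon^2=c_0N^d/n$, with $c_0$ small. Draw $\sigma$ uniformly, and let
$$Z\mid X\sim\mathrm{Bernoulli}\big(\tfrac12+\epsilon f_\sigma(X)\big),\qquad Y=\Big(\frac{X^{(1)}+2Z}{3},X^{(2)},\dots,X^{(d)}\Big),$$
where $X^{(j)}$ is the $j$th coordinate of $X$. Fix a smooth $\zeta:[0,1]\to[0,1]$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. Put
$$\chi(y)=(3y_1-2\zeta(y_1),y_2,\dots,y_d).$$
Then $\zeta(Y^{(1)})=Z$ and $\chi(Y)=(X^{(1)},\dots,X^{(d)})$.

For a small constant $\kappa>0$, consider the following tasks, where $j\le d$ and $\tau\in\{\pm1\}^N$.

| Group | $w(y)$ | $m_w^\star(x)$ |
|---|---|---|
| T1 | $\kappa\chi_j(y)$ and $\kappa\chi_j(y)^2$ | $\kappa x_j$ and $\kappa x_j^2$ |
| T2 | $\kappa N^{-\beta_{\min}}\sum_i\tau_i\xi_i(\chi_j(y))$ | $\kappa N^{-\beta_{\min}}\sum_i\tau_i\xi_i(x_j)$ |
| T3 | $w_\sigma(y)=\kappa\{\zeta(y_1)-\frac12-\epsilon f_\sigma(\chi(y))\}$ | $0$, when $\sigma$ is the true sign vector |

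For small $\kappa$, all these tasks take values in $[-1,1]$, and all the displayed conditional means lie in $\mathcal F$.

Consider a generator whose worst-case risk is $\mathcal R$ over a family that contains T3 and one of T1 and T2. Put $a=2$ in the first case and $a=\beta_{\min}$ in the second. We show that
$$\mathcal R\gtrsim\min\{N^{-2a},\ N^d/n\}.\tag{C.2}$$
Expectations below are over $\sigma$, the sample, any randomization of the estimator, and a fresh $X$.

**Step 1: the generator must be local.** Let $v(x)$ be the index of the grid cell containing $(x_1,\dots,x_d)$. Let $G$ be the set of $x$ such that the fractional part of $Nx_j$ lies in $[1/4,3/4]$ for all $j\le d$. Then $\mu(G)=2^{-d}$. Define
$$\hat\xi_v(x)=\hat P(x)(\xi_v\circ\chi),\qquad e_j(x)=1-\hat P(x)(\xi_{v_j(x)}\circ\chi_j).$$
Since $1-\prod_ju_j\le\sum_j(1-u_j)$ for $u_j\in[0,1]$, we have $0\le1-\hat\xi_{v(x)}(x)\le\sum_je_j(x)$.

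Suppose the family contains T1. For $x\in G$ and all real $u$, we have $1-\xi_{v_j(x)}(u)\le64N^2(u-x_j)^2$. As $\hat P(x)$ is a probability measure,
$$e_j(x)\le64N^2\Big[\{\hat P(x)\chi_j^2-x_j^2\}-2x_j\{\hat P(x)\chi_j-x_j\}\Big].$$
Each term in braces is the error of a task in T1, divided by $\kappa$. Hence $\mathbb E[1_Ge_j^2]\lesssim N^4\mathcal R$.

Suppose instead that the family contains T2. Averaging the risks of these tasks over uniform $\tau$ gives
$$\kappa^2N^{-2\beta_{\min}}\,\mathbb E\sum_i\{\hat P(X)(\xi_i\circ\chi_j)-\xi_i(X^{(j)})\}^2\le\mathcal R.$$
On $G$, the term $i=v_j(X)$ equals $e_j^2$. Hence $\mathbb E[1_Ge_j^2]\lesssim N^{2\beta_{\min}}\mathcal R$.

In both cases $\mathbb E[1_G\{1-\hat\xi_{v(X)}(X)\}^2]\lesssim N^{2a}\mathcal R$. If the left side exceeds $2^{-d-2}$, then (C.2) holds. Otherwise the triangle inequality in $L_2$ gives
$$\mathbb E\,\hat\xi_{v(X)}(X)^2\ge2^{-d-2}.\tag{C.3}$$

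**Step 2: a local generator errs on T3.** Assume (C.3). The true conditional mean of $w_\sigma$ is zero, while the generator reports
$$\hat m_{w_\sigma}(x)=\kappa\Big\{\int\zeta(y_1)\,\hat P(x)(dy)-\tfrac12-\epsilon\sum_v\sigma_v\hat\xi_v(x)\Big\}.$$
Given the sample and the randomization, only the $\sigma_v$ are random in this expression. The sample is equivalent to $(X_i,Z_i)_{i\le n}$, so Lemma 2 applies with the Bernoulli family. A second moment is at least a variance, and $0\le\hat\xi_v\le1$. Therefore
$$\mathcal R\ge\kappa^2\epsilon^2\,\mathbb E\sum_vs_v^2\hat\xi_v(X)^2\ge\kappa^2\epsilon^2\Big\{\mathbb E\hat\xi_{v(X)}(X)^2-\max_v\mathbb E(1-s_v^2)\Big\}.$$
By (C.3) and Lemma 2, the term in braces is at least $2^{-d-2}-2C_0\sqrt{c_0}$. This is at least $2^{-d-3}$ for small $c_0$, which proves (C.2).

**Proof of the lower bound in (a).** Take $d=p$. The tasks need only be measurable, so a Borel isomorphism transfers the construction from $[0,1]^p$ to $[0,1]$.

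Always include the task $\kappa\{\zeta(y_1)-\frac12\}$. Generating $Z$ as in Section C.2 shows, by (C.1), that this task alone forces a risk of order $r_n(\gamma)$. Together with it, T1, T2 and T3 contain at most
$$1+2p+p2^N+2^{N^p}\le e^{C_1N^p}$$
tasks, where $C_1$ depends only on $p$.

If $\log K<C_1$, then $(\log K)/n\lesssim r_n(\gamma)$ and the single task suffices. Otherwise take
$$N=\Big\lfloor\min\big\{(\log K/C_1)^{1/p},\ n^{1/(2b+p)}\big\}\Big\rfloor.$$
The family then has at most $K$ tasks, and (C.2) holds with $a=b$. Since $N^p/n\le N^{-2b}$,
$$\mathcal R\gtrsim N^p/n\gtrsim\min\{(\log K)/n,\ n^{-2b/(2b+p)}\}.$$

**Proof of the lower bound in (b).** Take $d=q$ and $N=\lfloor n^{1/(2s+q)}\rfloor$, so that $\epsilon\le N^{-s}$. The maps $\zeta$ and $\chi$ are fixed and smooth. Hence, for small $\kappa$, all tasks in T1 and T3 are $(s,1)$-smooth. Since $s\ge2$, we have $N^q/n\le N^{-2s}\le N^{-4}$. Thus (C.2) with $a=2$ gives $\mathcal R\gtrsim n^{-2s/(2s+q)}$. The task $\kappa\{\zeta(y_1)-\frac12\}$ is also $(s,1)$-smooth, and it gives $\mathcal R\gtrsim r_n(\gamma)$. ∎
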